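\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prot}{Protocol}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Elementary Proof of Linear Regulator-Based Synchronization
of Positive Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the synchronization
theorem of Gurpegui, Jeeninga, Tegling and Rantzer. As in their work,
identical agents $(A,B)$ with input bound $E$ communicate over a
connected undirected graph with nonzero Laplacian eigenvalues in
$[\beta,\gamma]$, the matrix $A-\gamma|B|E$ is Metzler, and the
coupling gain satisfies $\rho\ge1/\beta$. The Linear Regulator equation
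is relaxed to an inequality. Every nonnegative solution of the
inequality gives exponential synchronization, and one with the smallest
sum of entries solves the equation. No dynamic programming,
Perron--Frobenius theory or M-matrix theory is used. The proof also
shows that the regulator gain exists exactly when $(A,B)$ is
$(E/\rho)$-stabilizable. The original hypothesis of $E$-stabilizability
implies this for $\rho\le1$, but need not for $\rho>1$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
To synchronize identical linear agents over an unknown graph, one needs
a feedback gain that remains stabilizing when it is scaled by each
nonzero Laplacian eigenvalue~\cite{FaxMurray}. Such gains are commonly
obtained from the Linear Quadratic Regulator~\cite{Tuna}. For positive
agents, whose consensus is studied in~\cite{ValcherMisra,ValcherZorzan},
Gurpegui, Jeeninga, Tegling and Rantzer~\cite{source} showed that the
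Linear Regulator (LR) of~\cite{Rantzer,minimax} can be used instead.

Their main result~\cite[Thm.~6]{source} combines a brief gain margin
computation with three other results. The gain is supplied by an
optimal control theorem, based on dynamic programming, and an
accompanying solvability result, both quoted from~\cite{minimax}. The
network is decoupled by a lemma on Kronecker products and the Jordan
form. Each subsystem is then shown to be stable by a characterization
of M-matrices~\cite{Fiedler}.

The most substantial of these ingredients is the solvability of the LR
equation. In discrete time, Li and Rantzer~\cite{LiRantzer} obtain it
from general dynamic programming theory and the Perron--Frobenius
theorem. Wu and Lin~\cite{WuLin} give another argument, through
nonlinear Perron--Frobenius theory and continuity of the cone spectral
radius.

This paper works with the LR \emph{inequality}. A solution of it can be
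written down from any admissible stabilizing gain, and is all that
synchronization requires. Decreasing its entries then turns the
inequality into the equation. The only fact needed about positive
systems is that a Metzler matrix has a nonnegative exponential.

Several ideas are borrowed. The gain margin computation is that
of~\cite{source}, applied here to the inequality. Projection on
Laplacian eigenvectors~\cite{FaxMurray} and linear Lyapunov
functions~\cite{tutorial} are standard. The discrete-time inequality
appears in~\cite[Prop.~7]{LiRantzer}, where it starts an optimistic
policy iteration with stabilizing gains. The passage from inequality to
equation is the least element argument of Cottle and
Veinott~\cite{CottleVeinott} and Tamir~\cite{Tamir}. None of these
results is assumed below.

Under the design assumptions of~\cite{source}, recalled
in~\eqref{ass}, the contributions are: (i)~An elementary proof of the
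synchronization theorem that includes the construction of the gain and
yields a decay bound independent of the graph (Theorem~\ref{main}).
(ii)~The exact condition for the gain to exist, with an example showing
that $E$-stabilizability can be insufficient when $\rho>1$
(Section~\ref{graphs}).

\section{Model Description}
\subsection{Notation}
Inequalities, $|\cdot|$ and $\operatorname{sign}$ act entrywise. Thus
$X\ge0$ allows $X=0$, and $p>0$ means that every entry is positive. The
value $\operatorname{sign}(0)$ may be any number in $[-1,1]$. We write
$\one$ for the all-ones vector, $e_k$ for the $k$th unit vector and
$\|\cdot\|$ for the Euclidean norm.

\subsection{Graph Description}
Graphs are undirected and have $N\ge2$ nodes, with weights
$w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. The Laplacian $\mathcal L=(l_{ij})$
has entries $l_{ij}=-w_{ij}$ for $i\ne j$ and $l_{ii}=\sum_jw_{ij}$. It
has an orthonormal basis of eigenvectors
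$v_1=\one/\sqrt N,v_2,\dots,v_N$, with eigenvalues
$0=\lambda_1\le\dots\le\lambda_N$. For $0<\beta\le\gamma$, let
$\mathbb G_{[\beta,\gamma]}$ be the set of connected graphs with
$\lambda_2,\dots,\lambda_N\in[\beta,\gamma]$.

\subsection{Multi-agent Systems}
Agent $i$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and
measurement $\zeta_i$, related by
\begin{equation}\label{mas}
 \dot x_i=Ax_i+Bu_i,\qquad \zeta_i=\sum_{j=1}^Nl_{ij}x_j .
\end{equation}

\subsection{Positive Systems}
A square matrix is called Metzler when it has no negative entry off the
diagonal. For such a matrix $M$,
\begin{equation}\label{exp}
 e^{Mt}=e^{-\theta t}e^{(M+\theta I)t}\ge0,\qquad t\ge0,
\end{equation}
as the power series shows once $\theta$ is so large that
$M+\theta I\ge0$.

\section{Preliminaries}
\begin{defn}[State synchronization]
The agents synchronize if $x_i(t)-x_j(t)\to0$ as $t\to\infty$, for all
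$i,j$ and all initial states.
\end{defn}

\begin{defn}[$H$-stabilizability]
Given $H\in\mathbb R^{m\times n}$ with $H\ge0$, the pair $(A,B)$ is
$H$-stabilizable if $A-BK$ is Hurwitz for some $K$ with $|K|\le H$.
\end{defn}
In~\cite{source} the constraint is written as $|Kx|\le Hx$, for states
$x\ge0$. Taking $x=e_k$ shows that the two forms agree.

\subsection{Design Assumptions}
Throughout, $E\in\mathbb R^{m\times n}$, $s\in\mathbb R^n$ and
$\rho\in\mathbb R$ satisfy the assumptions of~\cite[Protocol~2]{source}:
\begin{equation}\label{ass}
\begin{gathered}
 E\ge0,\qquad s>0,\qquad \rho\ge1/\beta,\\
 A-\gamma|B|E\ \text{ is Metzler}.
\end{gathered}
\end{equation}
No sign condition is placed on $B$. Put $\tilde E=E/\rho$. If
$|K|\le\tilde E$ and $0\le\alpha\le\rho\gamma$, then
$\alpha BK\le\gamma|B|E$, so
\begin{equation}\label{metz}
 A-\alpha BK\ \text{ is Metzler}.
\end{equation}
This covers $\alpha=1$, since $\rho\gamma\ge\rho\beta\ge1$.

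\subsection{Linear Regulator}
For $p\in\mathbb R^n$, define a residual and a gain by
\begin{align*}
 R(p)&=A^\top p-\tilde E^\top|B^\top p|+s,\\
 K_p&=\operatorname{diag}\big(\operatorname{sign}(B^\top p)\big)\tilde E .
\end{align*}
The LR equation is $R(p)=0$. Clearly $|K_p|\le\tilde E$, and every $K$
with $|K|\le\tilde E$ satisfies
$K^\top B^\top p\le\tilde E^\top|B^\top p|=K_p^\top B^\top p$. For such
$K$, therefore,
\begin{equation}\label{min}
 R(p)=(A-BK_p)^\top p+s\le(A-BK)^\top p+s .
\end{equation}
The proof is organized around the set
\[
 \mathcal S=\{p\in\mathbb R^n:\ p\ge0,\ R(p)\le0\}.
\]

\section{Problem Formulation and Main Results}
\begin{prob}[Synchronization problem]\label{prob}
Given a family $\mathcal F\subseteq\mathbb G_{[\beta,\gamma]}$, find a
protocol $u_i=F\zeta_i$ that synchronizes~\eqref{mas} on every graph in
$\mathcal F$ and obeys $|u_i|\le E|\zeta_i|$.
\end{prob}

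\begin{prot}[LR-based protocol~\cite{source}]\label{prot}
Take $p\ge0$ with $R(p)=0$ and apply
\begin{equation}\label{u}
 u_i=-\rho K_p\zeta_i .
\end{equation}
\end{prot}

The synchronized trajectory and the distance to it are
\[
 x_s(t)=e^{At}\frac1N\sum_{i=1}^Nx_i(0),\quad
 \delta=\Big(\sum_{i=1}^N\|x_i-x_s\|^2\Big)^{1/2}.
\]

\begin{thm}\label{main}
Assume~\eqref{ass}.

\emph{(a)} Let $p\in\mathcal S$, for instance the vector in
Protocol~\ref{prot}. Then $p>0$. On every graph in
$\mathbb G_{[\beta,\gamma]}$ and for all initial states, the
feedback~\eqref{u} gives $|u_i|\le E|\zeta_i|$ and
\begin{equation}\label{rate}
 \delta(t)\le\kappa e^{-ct}\delta(0),\qquad t\ge0,
\end{equation}
where $c=\min_k(s_k/p_k)>0$ and $\kappa=\|p\|/\min_kp_k$. In
particular, it solves Problem~\ref{prob}, and $x_i-x_s\to0$ for all $i$.

\emph{(b)} The vector required by Protocol~\ref{prot} exists if and
only if $(A,B)$ is $\tilde E$-stabilizable.
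\end{thm}

\begin{proof}
\emph{One agent.} Let $p\in\mathcal S$. If $p_k=0$, then
\eqref{metz} and~\eqref{min} give $R(p)_k\ge s_k>0$, a contradiction.
So $p>0$. For $1\le\alpha\le\rho\gamma$, the matrix $M=A-\alpha BK_p$
is Metzler and
\[
 M^\top p=R(p)-s-(\alpha-1)\tilde E^\top|B^\top p|\le-cp .
\]
Let $\dot z=Mz$. By~\eqref{exp}, the vector $y(t)=e^{Mt}|z(0)|$
satisfies $y\ge|z|$, and hence $p^\top\dot y=p^\top My\le-c\,p^\top y$.
It follows that $p^\top|z(t)|\le e^{-ct}p^\top|z(0)|$, so
\begin{equation}\label{decay}
 \|z(t)\|\le\kappa e^{-ct}\|z(0)\| .
\end{equation}

\emph{The network.} The input bound holds because $\rho|K_p|\le E$.
The $n\times N$ matrix $X=[x_1\ \cdots\ x_N]$ obeys
$\dot X=AX-\rho BK_pX\mathcal L$, so $z_j=Xv_j$ obeys
\[
 \dot z_j=(A-\rho\lambda_jBK_p)z_j .
\]
For $j=1$ this says that the average $X\one/N$ equals $x_s$. Hence
$X-x_s\one^\top=\sum_{j\ge2}z_jv_j^\top$ and
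$\delta^2=\sum_{j\ge2}\|z_j\|^2$. Since
$1\le\rho\lambda_j\le\rho\gamma$ for $j\ge2$, the
estimate~\eqref{decay} gives~\eqref{rate}. This proves~(a).

\emph{The equation.} If Protocol~\ref{prot} has a vector $p$,
then~\eqref{decay} with $\alpha=1$ shows that $A-BK_p$ is Hurwitz.
Conversely, let $|K|\le\tilde E$ with $A-BK$ Hurwitz, and put
\begin{equation}\label{q}
 q=\int_0^\infty e^{(A-BK)^\top t}s\,dt .
\end{equation}
Then $q\ge0$ by~\eqref{exp} and~\eqref{metz}, and
$(A-BK)^\top q+s=0$. So $q\in\mathcal S$ by~\eqref{min}. Being a
nonempty closed subset of the nonnegative orthant, $\mathcal S$
contains a minimizer $p$ of $\one^\top p$.

Suppose that $R(p)_k<0$ for some $k$. For small $\varepsilon>0$ we have
$p-\varepsilon e_k\ge0$, since $p>0$. Applying~\eqref{min} to this
vector and the gain $K_p$ gives
\[
 R(p-\varepsilon e_k)\le R(p)-\varepsilon(A-BK_p)^\top e_k .
\]
On the right, entry $k$ is negative for small $\varepsilon$, and the
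other entries are nonpositive because $A-BK_p$ is Metzler. Thus
$p-\varepsilon e_k\in\mathcal S$, contrary to minimality. Hence
$R(p)=0$, which proves~(b).
\end{proof}

\begin{rem}[The original statement]
Theorem~6 of~\cite{source} states that, under~\eqref{ass} and
$E$-stabilizability, Protocol~\ref{prot} solves Problem~\ref{prob} with
synchronized trajectory $x_s$. Part~(a) proves this whenever the
protocol is defined, for every $\rho\ge1/\beta$ and every choice of
$p$. Part~(b) determines when it is defined. If $\rho\le1$, then
$E\le\tilde E$ and $E$-stabilizability is enough. If $\rho>1$, the
original statement must be read as presupposing that the gain exists.
Section~\ref{graphs} shows that it is false otherwise.
\end{rem}

\begin{rem}
Optimality of the gain plays no part in synchronization. Given any
stabilizing $K$ with $|K|\le\tilde E$, the vector~\eqref{q} is found by
solving one linear system, and $K_q$ can already be used in~\eqref{u}.
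\end{rem}

For completeness we add the positivity
criterion~\cite[Thm.~7]{source}, with essentially its original argument.

\begin{thm}\label{pos}
Assume~\eqref{ass}, let $p\in\mathcal S$, and fix a graph in
$\mathbb G_{[\beta,\gamma]}$. Under~\eqref{u}, all nonnegative initial
states give nonnegative trajectories if and only if $BK_p\ge0$.
\end{thm}
\begin{proof}
Let $\mathcal A$ be the closed-loop matrix of the stacked state.
By~\eqref{exp} and the expansion $e^{\mathcal At}=I+t\mathcal A+O(t^2)$,
the orthant is invariant exactly when $\mathcal A$ is Metzler. Its
diagonal blocks $A-\rho l_{ii}BK_p$ are Metzler by~\eqref{metz}, since
$0\le l_{ii}=e_i^\top\mathcal Le_i\le\gamma$. Its other blocks are
$\rho w_{ij}BK_p$, and at least one $w_{ij}$ is positive.
\end{proof}

\section{Graph Families with Eigenvalue Bounds}\label{graphs}
The class $\mathbb G_{[\beta,\gamma]}$ contains the graph with two
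nodes and $w_{12}=\beta/2$. On it, a protocol $u_i=F\zeta_i$ makes the
difference $d=x_1-x_2$ obey
\[
 \dot d=(A+\beta BF)d .
\]
The input bound forces $|F|\le E$. Consequently, Problem~\ref{prob} can
be solved for $\mathcal F=\mathbb G_{[\beta,\gamma]}$ only if $(A,B)$
is $\beta E$-stabilizable. When $A-\gamma|B|E$ is Metzler,
Theorem~\ref{main} with $\rho=1/\beta$ shows that this condition is
also sufficient.

To see that $E$-stabilizability cannot replace it, take
\[
 A=B=s=1,\quad E=2,\quad \beta=\gamma=\tfrac14,\quad \rho=4 .
\]
Then~\eqref{ass} holds and $A-BE=-1$ is Hurwitz. However,
$R(p)=p/2+1$ has no nonnegative zero, so Protocol~\ref{prot} is
undefined. No other gain helps on the two-node graph, since
$A+\beta BF\ge1/2$ whenever $|F|\le2$.

\section{Example}
The simulations in~\cite{source} use $\beta=\rho=1$, $\gamma=13$,
$s=\one$, $E=[\,0.06\ \ 0.6\,]$ and
\[
 A=\begin{bmatrix}-2.21&2.40\\0.43&-0.44\end{bmatrix},\qquad
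 B=\begin{bmatrix}0.27\\0\end{bmatrix}.
\]
This design can be certified by hand. The off-diagonal entries of
$A-13|B|E$ are $0.294$ and $0.43$, so~\eqref{ass} holds. The vector
$p=(100,515)^\top$ gives $R(p)=(-0.17,-1.8)^\top$ and $K_p=E$, the gain
found in~\cite{source} by linear programming. By Theorems~\ref{main}
and~\ref{pos}, this gain synchronizes the agents and preserves
nonnegativity on every graph in $\mathbb G_{[1,13]}$.

\section{Conclusions}
Under the design assumptions~\eqref{ass}, the synchronization theorem
for the LR-based protocol was derived from the inequality $R(p)\le0$
and the nonnegativity of Metzler exponentials. Each nonnegative
solution of the inequality provides a synchronizing gain together with
a decay rate. Such solutions exist exactly when $(A,B)$ is
$(E/\rho)$-stabilizable, and a minimal one solves the LR equation. The
argument uses a fixed orthonormal basis of Laplacian eigenvectors, so
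it does not address directed or switching graphs.

\end{document}
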